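# The Limits of Successive Over-Relaxation in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-loops make a discounted Markov Decision Process (MDP) easier to solve. Successive Over-Relaxation (SOR) value iteration and SOR Q-learning use them to shorten the effective horizon by the factor $w^*=1/(1-\alpha p_{\min})$, where $\alpha$ is the discount factor and $p_{\min}$ is the smallest self-loop probability. In this paper, we determine how far this gain can be improved on large MDPs by updating one state, or one state-action pair, at a time. We first show that the smallest self-loop probability can be replaced by the average one. We then prove a matching lower bound, including the leading constant, for every assignment of self-loop probabilities. It holds for all adaptive deterministic algorithms based on single-state Bellman backups, and for noise-free SOR Q-updates with any adaptive order, relaxation parameters and step-sizes. Finally, we show that randomization gains at most a further factor of two for long horizons. With equal self-loop probabilities, this factor is attained when the number of states is subexponential in the horizon, and it disappears when that number is superexponential.

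## I. Introduction

Value iteration reduces the error in an MDP with discount factor $\alpha$ by the factor $\alpha$ per sweep. Its cost is therefore proportional to the horizon $H=1/(1-\alpha)$. Reetz [2] showed that over-relaxation improves the factor to $1-w^*(1-\alpha)$, where

$$w^*=\min_{i,a}\frac{1}{1-\alpha p(i|i,a)}.$$

Kamanchi, Diddigi and Bhatnagar [1] obtained the same factor for Q-values and built SOR Q-learning on it. The parameter $w^*$ has since been used in speedy [3] and double [4] variants of their algorithm.

A single action without a self-loop forces $w^*=1$. One may hope to do better by varying the relaxation parameter, choosing the order of the updates adaptively, or randomizing. We find the worst-case value of these freedoms. Our results concern exact updates, which are what the contraction factor in [1] describes. Sampling noise is not considered.

The closest lower bounds are the following. In [5] and [6], lower bounds for value iteration are proved under a span condition. They count applications of the whole Bellman operator, and so do not limit methods that update states one after another. In [7], lower bounds are given for communication in distributed dynamic programming. Individual relaxations have been counted for shortest paths. In [8], a cubic lower bound is proved for non-adaptive orders, and in [9] its deterministic constant is determined. In [10], the cubic bound is extended to algorithms that adapt through certain comparisons. Like these works, we hide a path from the algorithm. Here the path must stay hidden from backups at arbitrary value vectors, and we obtain sharp constants for adaptive and randomized algorithms.

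On the side of upper bounds, removing self-loops separately for each action is the classical Jacobi transformation [13, Sec. 6.3.3]. Nonuniform update frequencies for linear systems are analyzed in [14]. A factor of two for Gauss–Seidel iteration is classical for consistently ordered matrices [12], and random orders speed up the Bellman–Ford algorithm [11]. Our factor of two needs no assumption on the transition graph.

This paper makes four contributions.

- We give a schedule whose speed-up is $\bar w=1/(1-\alpha\bar p)$, where $\bar p$ is the average self-loop probability. Thus the minimum in the definition of $w^*$ becomes a harmonic mean (Theorem 1).
- We show that rarely reshuffled sweeps attain the speed-up $2w^*$ when the number of states is subexponential in the horizon (Theorem 2).
- We prove that $\bar w$ is optimal for deterministic algorithms, already with polynomially many states (Theorem 3).
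- We prove that randomized algorithms cannot exceed $2\bar w$ with polynomially many states, or $\bar w$ with superexponentially many (Theorem 4).

Section II defines the computational models and Section III presents the algorithms. Section IV proves the upper and lower bounds. Section V compares them, and Section VI lists what remains open.

## II. Background and Preliminaries

Consider an MDP $(S,A,p,r,\alpha)$ with $M=|S|\ge2$ states, finitely many actions, rewards $r(i,a)\in[0,1]$ and $0<\alpha<1$. Its optimal value function $V^*\in[0,H]^S$ is the fixed point of

$$(TV)(i)=\max_{a\in A}\Big\{r(i,a)+\alpha\sum_j p(j|i,a)V(j)\Big\}.\tag{1}$$

Fix $0<\epsilon\le1/2$. An estimate $\hat V$ is *accurate* if $\|\hat V-V^*\|_\infty\le\epsilon H/2$. This is $\epsilon$ times the worst-case error of the constant estimate $H/2$. We study two ways of accessing the MDP.

**Model V (state backups).** In one step, the algorithm chooses a state $i$ and any vector $V\in\mathbb R^S$. It receives the lowest-numbered maximizing action in (1), together with the reward and the entire transition law of that action. All other computation is free, and the number of actions is unrestricted. This model contains Gauss–Seidel and SOR value iteration, orders driven by observed residuals, momentum and Anderson acceleration. It also contains policy iteration with free policy evaluation.

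**Model Q (SOR Q-updates).** The action set is any given finite set, possibly a singleton. A table $Q$ starts at zero. In one step, the algorithm chooses a pair $(i,a)$ and any real numbers $w$ and $\gamma$. With $V(j)=\max_bQ(j,b)$, the table changes by

$$Q(i,a)\leftarrow(1-\gamma)Q(i,a)+\gamma\Big[w\Big(r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big)+(1-w)V(i)\Big].\tag{2}$$

This is the update of [1] with the sample replaced by its expectation. The algorithm observes the tables. Its choices and its output may depend on them in any way.

A *cell* is the unit used in one step: a state with all its actions in Model V, and a state-action pair in Model Q. Let $n$ be the number of cells and $d=n/M$ the number of cells per state.

A *profile* assigns a number $p_x\in[0,1]$ to each cell $x$. An MDP has this profile if every action in cell $x$ has self-loop probability $p_x$. The algorithm knows $\alpha$, $\epsilon$ and the profile. Lower bounds for this class also hold for the larger class in which the self-loop probabilities are at least $p_x$.

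A deterministic algorithm must be accurate on every MDP with the given profile. A randomized algorithm must be accurate with probability at least $2/3$ on each such MDP. Let $N_{\rm det}$ and $N_{\rm rand}$ denote the smallest worst-case numbers of steps. All results below hold in both models.

Define

$$w_x=\frac1{1-\alpha p_x},\qquad \xi_x=1-w_x(1-\alpha)=w_x\alpha(1-p_x)\in[0,\alpha],$$

$$k_x(\epsilon)=\min\{k\ge1:\xi_x^k\le\epsilon\},\qquad K(\epsilon)=\sum_xk_x(\epsilon),\qquad k^*=\max_xk_x(\epsilon).$$

The contraction factor of [1], [2] is $\xi^*=\max_x\xi_x$. It guarantees accuracy after $k^*$ sweeps, that is, after $nk^*$ steps.

The inequalities $1-\xi\le\ln(1/\xi)\le(1-\xi)/\xi$ give

$$\Big(\frac H{w_x}-1\Big)\ln\frac1\epsilon\le k_x(\epsilon)\le\frac H{w_x}\ln\frac1\epsilon+1,\tag{3}$$

which also holds when $\xi_x=0$. Let $\bar p=\frac1n\sum_xp_x$ and $\bar w=1/(1-\alpha\bar p)$. Summing (3) over the cells, we get

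$$n\Big(\frac H{\bar w}-1\Big)\ln\frac1\epsilon\le K(\epsilon)\le n\Big(\frac H{\bar w}\ln\frac1\epsilon+1\Big).\tag{4}$$

## III. Proposed Algorithms

Both algorithms store one number $Q_x$ per cell, initially zero. They let $V(i)$ be the largest $Q_x$ among the cells of state $i$. To *relax* a cell $x$ of state $i$ is to set

$$Q_x\leftarrow\max_{a\in x}B_{ia}(V),\qquad B_{ia}(V)=w_x\Big(r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big)+(1-w_x)V(i).$$

This costs one step in either model.

> **Algorithm 1: Balanced SOR**
>
> 1. Set $b_x=1$ for every cell $x$.
> 2. While $\max_xb_x>\epsilon$, relax a cell $x$ with the largest $b_x$ and set $b_x\leftarrow\xi_xb_x$.
> 3. Return $\hat V=V+\epsilon H/2$.

Algorithm 1 visits a cell less often when its self-loop probability is large. Its schedule does not depend on the observed values.

> **Algorithm 2: Rarely reshuffled SOR**, with parameter $0<\beta\le1/4$
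>
> 1. Draw a uniformly random order of the states.
> 2. Repeat $\ell=\lceil(\frac12+4\beta)k^*\rceil$ times:
>    - Visit the states in the current order, relaxing all cells of each state.
>    - With probability $2\beta/(1+\beta)$, replace the order by an independent uniform one.
> 3. Return $\hat V=V+\epsilon H/2$.

## IV. Convergence Analysis and Lower Bounds

### A. Upper bounds

Fix an optimal policy, and let $x(i)$ be the cell that contains its action at state $i$. Put $\Delta(i)=(V^*(i)-Q_{x(i)})/H$.

**Lemma 1.** There is a stochastic matrix $P$ with zero diagonal such that the following holds along every sequence of relaxations. At all times, $0\le V^*-V\le H\Delta$ and $\Delta\le1$. The entry $\Delta(i)$ changes only when $x(i)$ is relaxed, and its new value is at most

$$\xi_{x(i)}\sum_jP(i,j)\Delta(j).\tag{5}$$

*Proof.* The coefficient of $V(i)$ in $B_{ia}(V)$ is $w_x\alpha p_x+1-w_x=0$. Hence

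$$B_{ia}(V)=w_xr(i,a)+\xi_x\sum_{j\ne i}\tilde p(j|i,a)V(j),\tag{6}$$

where $\tilde p$ is the transition law conditioned on leaving $i$. If $p_x=1$, any law on $S\setminus\{i\}$ will do. In particular, $B_{ia}$ is monotone.

Since $w_x>0$, the Bellman equation gives $B_{ia}(V^*)\le V^*(i)$, with equality for optimal actions. By induction, $Q_x\le V^*(i)$ for every cell $x$ of state $i$. Together with $V(i)\ge Q_{x(i)}$, this gives $0\le V^*-V\le H\Delta$.

Let $P$ consist of the laws $\tilde p$ of the optimal policy. Subtracting (6) at $V$ from (6) at $V^*$ gives (5). The bound $\Delta\le1$ holds initially and is preserved by (5). ∎

**Theorem 1.** Algorithm 1 is accurate and takes exactly $K(\epsilon)$ steps.

*Proof.* Cell $x$ is relaxed $k_x(\epsilon)$ times. We claim that $\Delta(i)\le b_{x(i)}$ at all times. This holds initially. When $x(i)$ is relaxed, it has the largest $b$-value, so (5) is at most $\xi_{x(i)}b_{x(i)}$. This proves the claim. At termination, $0\le V^*-V\le\epsilon H$. ∎

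Theorem 1 remains true when the self-loop probabilities are only known to be at least $p_x$. The matrix $P$ then has a nonnegative diagonal, which does not affect the proof.

To analyze Algorithm 2, we follow (5) backward in time. Let $\sigma_0,\sigma_1,\ldots$ be the orders of the sweeps, listed from last to first. The order process is stationary and reversible. Thus $\sigma_0$ is uniform, and $\sigma_{j+1}$ is redrawn with probability $2\beta/(1+\beta)$ and otherwise equals $\sigma_j$. Extend the sequence indefinitely by this rule.

For a sequence of states $i_0,\ldots,i_k$ with $i_{t+1}\ne i_t$, define

$$\chi_t(\sigma)=\mathbf 1\{i_{t+1}\text{ comes after }i_t\text{ in }\sigma\},\qquad D_0=0,\qquad D_{t+1}=D_t+\chi_t(\sigma_{D_t}).$$

The relaxation of $i_t$ in sweep $D_t$ reads the value that $i_{t+1}$ received in sweep $D_{t+1}$. The sequence may revisit states, so the increments of $D_t$ are dependent and need not have mean $1/2$. The next lemma handles this by a potential argument in the spirit of multiplicative weights [16], [17].

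**Lemma 2.** For every such sequence, $\Pr\big(D_k\ge(\frac12+4\beta)k\big)\le e^{-\beta^2k}$.

*Proof.* Write $\langle\cdot\rangle$ for the average over all $M!$ orders, so that $\langle\chi_t\rangle=1/2$. Let

$$f_t(\sigma)=M!\;\mathbb E\big[(1+\beta)^{D_t}\mathbf 1\{\sigma_{D_t}=\sigma\}\big].$$

When $D_t$ increases, the order is kept with probability $(1-\beta)/(1+\beta)$ and is otherwise redrawn, independently of the orders examined so far. Therefore $f_0=1$ and

$$f_{t+1}=(1-\beta\chi_t)f_t+2\beta\langle\chi_tf_t\rangle.$$

Let $E_t=\langle f_t\rangle$ and $G_t=\exp\langle\ln f_t\rangle$ be the arithmetic and geometric means, so that $G_t\le E_t$. Put $q_t=\langle\chi_tf_t\rangle/E_t\in[0,1]$. Then

$$E_{t+1}=(1+\beta q_t)E_t.$$

The geometric mean is concave and homogeneous, hence superadditive. It follows that

$$G_{t+1}\ge\sqrt{1-\beta}\,G_t+2\beta q_tE_t\ge\sqrt{1-\beta}\,(1+2\beta q_t)G_t.$$

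Since $G_0=E_0=1$ and $G_k\le E_k$, we obtain

$$\sum_{t<k}\frac{\beta q_t}{1+2\beta}\le\sum_{t<k}\ln\frac{1+2\beta q_t}{1+\beta q_t}\le\frac k2\ln\frac1{1-\beta}\le\frac{k\beta}{2(1-\beta)}.$$

For $\beta\le1/4$ this gives $\sum_{t<k}q_t\le(\frac12+2\beta)k$. Hence

$$\mathbb E(1+\beta)^{D_k}=E_k\le e^{\beta(1/2+2\beta)k}.$$

Finally, $(\frac12+4\beta)\ln(1+\beta)\ge(\frac12+4\beta)(\beta-\beta^2/2)\ge\beta(\frac12+3\beta)$. Markov's inequality completes the proof. ∎

**Theorem 2.** Algorithm 2 takes $n\lceil(\frac12+4\beta)k^*\rceil$ steps. On every MDP with the given profile, it is accurate with probability at least

$$1-\frac{MH}\epsilon\,e^{-\beta^2k^*}.$$

*Proof.* Put $k=k^*$. With the orders fixed, let $\phi_i$ be the probability that $D_k\ge\ell$ along a trajectory of $P$ started at $i$.

Expand the final value of $\Delta(i)$ by repeated use of (5). Stop on reaching an initial value or after $k+1$ relaxations, and use $\Delta\le1$ there. A trajectory with $D_k<\ell$ passes through $k+1$ relaxations. Thus

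$$\Delta(i)\le(\xi^*)^{k+1}+\phi_i\le\alpha\epsilon+\phi_i.$$

The matrix $P$ has zero diagonal and does not depend on the orders. Lemma 2 therefore gives $\mathbb E\phi_i\le e^{-\beta^2k}$. By Markov's inequality and a union bound, with the stated probability $\phi_i\le\epsilon/H=(1-\alpha)\epsilon$ for all $i$. In that case $\Delta\le\epsilon$. ∎

### B. A family of hard MDPs

Fix a profile, a number $0<\delta<1$ and an integer $g\ge1$. Let

$$\epsilon'=(1+\delta)\epsilon,\qquad K'=K(\epsilon'),\qquad\kappa=\max_xk_x(\epsilon'),\qquad M_0=\frac{1000\,H\kappa^9}{\epsilon\,\delta^3}.$$

Note that $n\le K'\le\kappa n$ and $\kappa\le(H/w^*)\ln(1/\epsilon)+1$. Assume $M\ge M_0g^{2\kappa}$, and set

$$\theta=\frac\delta{4\kappa^2},\qquad R=\kappa^2g^\kappa,\qquad m=\Big\lceil\frac{RH}{\delta\epsilon}\Big\rceil.$$

Since $m\le2RH/(\delta\epsilon)$, the assumption implies

$$M\ge30\,\kappa mR/\theta^2.\tag{7}$$

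*Classes.* Reserve four states $y,y',z,z'$, and call the others *ordinary*. Let $X_k$ be the set of cells of ordinary states with $k_x(\epsilon')=k$, and let $n_k=|X_k|$. Retain only the classes with $n_k\ge\theta n$. From now on, $k$ ranges over the retained classes.

The discarded classes contribute at most $\kappa^2\theta n=\delta n/4$ to $K'$. By (7), the reserved states contribute at most $4d\kappa\le\delta n/4$. Hence

$$K'':=\sum_kkn_k\ge K'-\delta n/2.\tag{8}$$

*Default actions.* Every action in cell $x$ stays put with probability $p_x$. It remains to specify its reward and where it *leads* when it leaves. The states $y,y'$ lead to each other with reward 1. The states $z,z'$ lead to each other with reward 0. At an ordinary state $i$, all default actions have reward 0.

- In Model Q, every default action leads to $z$.
- In Model V, there is one default action for each set $U$ of $m$ ordinary states other than $i$. It leads to a uniform element of $U$. One further action, numbered last, is a copy of the first.

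*Planted actions.* For each $k$, take a complete $g$-ary tree of height $k$. By a *node* we mean a non-root vertex of one of these trees. There are at most $R$ nodes.

A *planting* $F$ is a set of nodes that contains all non-root ancestors of its members, together with a label $x_v\in X_k$ for each member $v$ in tree $k$. The states $s_v$ of the cells $x_v$ must be distinct. We call these states *marked*.

The MDP $\mathcal M(F)$ is obtained by replacing one action for each $v\in F$. In Model Q it is the action of $x_v$, and in Model V it is the last action at $s_v$.

- If $v$ has depth 1, the new action has reward 1 and leads to $y$.
- Otherwise, it has reward 0 and leads to $s_u$, where $u$ is the parent of $v$.

**Lemma 3.** If $\hat V$ is accurate for $\mathcal M(F)$, then the marked states are exactly the ordinary states $i$ with $\hat V(i)>(\frac12+\delta)\epsilon H$.

*Proof.* A marked state of depth 1 has value $H$. For a deeper node $v$ with parent $u$, equation (6) gives $V^*(s_v)\ge\xi_{x_v}V^*(s_u)$. If $k\ge2$, every $x\in X_k$ satisfies $\xi_x^{k-1}>\epsilon'$. Thus every marked state has value greater than $\epsilon'H$.

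Let $b$ be the largest value of an unmarked ordinary state. In Model Q, $b=0$. In Model V, a set $U$ contains at most $R$ marked states, so (6) gives $b\le\alpha(b+RH/m)$. Hence $b\le RH^2/m\le\delta\epsilon H$. The claim now follows from $\|\hat V-V^*\|_\infty\le\epsilon H/2$. ∎

The *top set* of a step $(i,V)$ in Model V consists of the $m$ ordinary states other than $i$ with the largest values of $V$, with ties broken by index. In Model Q, top sets are empty by convention.

**Lemma 4.** Let $v$ be a node of a planting whose parent $u$ is not a root. A step that uses $x_v$ has the same outcome whether or not the action of $v$ is planted, provided that

- in Model V, $s_u$ is outside the top set of the step;
- in Model Q, the rows of $s_u$ and $s_v$ in the current table are zero.

Moreover, in Model Q the row of an ordinary state stays zero as long as every step is answered using a planting in which that state is unmarked.

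*Proof.* In Model V, $V(s_u)$ is at most the average of $V$ over the top set $U$. The planted action is therefore no better than the default action for $U$. As it is numbered last, it is not returned. The copy that it replaces is not returned either.

In Model Q, update (2) produces zero for an action with zero reward whenever the rows of its state and of its destination are zero. This proves the first claim. It also shows by induction that the rows of $z$, $z'$ and the unmarked ordinary states stay zero. ∎

By Lemma 3, an algorithm must locate every marked state. By Lemma 4, it can detect a planted action only by pointing at both of its ends.

### C. Lower bounds

**Theorem 3.** For every profile and every $M\ge M_0$,

$$N_{\rm det}\ge K\big((1+\delta)\epsilon\big)-\delta n.$$

*Proof.* Take $g=1$, so that each tree is a path. We may assume that the algorithm takes at most $K'\le\kappa n$ steps. An adversary starts from the empty planting and answers each step using the current planting.

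Call a state *popular* once it has belonged to the top sets of more than $\theta n/4$ steps. At most $4\kappa m/\theta$ states become popular. Suppose path $k$ is incomplete. Let $u$ be its last planted node, or its root if there is none. The root counts as planted at the start. Call a cell $x\in X_k$ *free* if

1. its state is neither marked nor popular;
2. it has not been used since $u$ was planted;
3. no step before $u$ was planted used $x$ with $s_u$ in the top set.

Put $t_k=\lceil n_k-\theta n/2\rceil\ge1$. After every $t_k$ steps that use cells of $X_k$, the adversary plants the next node of path $k$ at a free cell, until that path is complete.

*A free cell always exists.* Condition 2 excludes at most $t_k<n_k-\theta n/2+1$ cells. Condition 3 excludes at most $\theta n/4$ cells, because $s_u$ was not popular when $u$ was planted. By (7), the number excluded by condition 1 is at most

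$$d\Big(R+\frac{4\kappa m}\theta\Big)\le\frac{5d\kappa m}\theta-1\le\frac{\theta n}4-1.$$

The total is less than $n_k$.

*Planting at a free cell $x$ changes no earlier answer.* Only steps that used $x$ could be affected, and all of them occurred before $u$ was planted. If $u$ is a root, there are none. Otherwise Lemma 4 applies. In Model V it applies by condition 3. In Model Q it applies because both states were unmarked up to that time. Thus all answers are consistent with the current planting.

If the algorithm stops while some path is incomplete, we may plant one more node at a free cell. This gives two MDPs that produce the same answers but have different marked sets. By Lemma 3, the output cannot be accurate for both. So every path is completed, and by (8) the number of steps is at least

$$\sum_kkt_k\ge K''-\kappa^2\theta n/2\ge K'-\delta n.\qquad∎$$

For randomized algorithms we choose the labels at random. As in lower bounds for convex optimization [15], we compare the true run with one in which the hidden structure is revealed in order.

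**Theorem 4.** For every profile, every integer $g\ge1$ and every $M\ge M_0g^{2\kappa}$,

$$N_{\rm rand}\ge\frac g{g+1}K'-\frac{\sqrt{nK'}}{g+1}-\delta n,\qquad\text{where }K'=K\big((1+\delta)\epsilon\big).$$

*Proof.* Consider an algorithm that takes at most $N$ steps, and assume without loss of generality that $N\le K'$. Extend it arbitrarily to inconsistent sequences of answers, keeping this step limit. Label every node of tree $k$ independently and uniformly from $X_k$. Call the labelling *proper* if all the states $s_v$ are distinct.

Declare the roots *found* at time 0. A node $v$ is *found* at the first step that uses $x_v$ strictly after its parent was found.

*Step 1: accuracy lets us find all nodes.* Append a final stage to the algorithm. If at most $R$ ordinary states satisfy $\hat V(i)>(\frac12+\delta)\epsilon H$, make $\kappa$ passes through all their cells. By (7), the extended algorithm takes at most

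$$N':=N+\kappa Rd\le N+\delta n/4\le2\kappa n\tag{9}$$

steps. By Lemma 3, on the MDP of any proper labelling it finds all nodes with probability at least $2/3$.

*Step 2: revealing the nodes in order.* Let $F_t$ be the set of nodes found at or before step $t$, with their labels. In the *restricted run*, step $t$ is answered using $\mathcal M(F_t)$. If two nodes of $F_t$ share a state, it is answered using $\mathcal M(\emptyset)$ instead. The answers in this run depend only on the labels of found nodes.

An *early hit* is a step of the restricted run that uses some cell $x_v$ while the parent $u$ of $v$ was not found earlier and $s_u$ lies in the top set.

If the labelling is proper and there is no early hit, the restricted run equals the true run. To see this, argue by induction on $t$. The answers can differ only if step $t$ uses $x_v$ for some $v\notin F_t$. The parent of such a node was not found earlier, so Lemma 4 applies in either model.

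Two given nodes share a state with probability at most $d/(\theta n)=1/(\theta M)$. By (7), the labelling is therefore improper with probability at most $R^2/(\theta M)\le1/120$.

Early hits occur only in Model V, where $n=M$. Fix a node $v$ in tree $k$ whose parent $u$ is not a root. Consider the restricted run with $u$ and its descendants deleted. This run is independent of $x_u$ and $x_v$. Its queries agree with those of the original restricted run up to and including the step at which $u$ is found. Each of its steps uses $x_v$ and has $s_u$ in its top set with probability at most $m/n_k^2$. Summing over steps and nodes, the probability of an early hit is at most

$$\frac{RN'm}{(\theta M)^2}\le\frac{2\kappa mR}{\theta^2M}\le\frac1{15}.$$

Hence the restricted run finds all nodes with probability at least $\frac23-\frac1{120}-\frac1{15}>\frac12$. Fix the random choices of the algorithm so that this happens for more than half of the labellings. Call these labellings *successful*.

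*Step 3: encoding a labelling by ranks.* Take a successful labelling and a node $v$ in tree $k$. Let $\rho_v\in\{1,\ldots,n_k\}$ be the number of distinct cells of $X_k$ used after the parent of $v$ was found, up to and including the step that finds $v$.

The vector $\rho$ determines the labelling, because the restricted run can be replayed from it. Indeed, each query is determined by the earlier answers. Node $v$ is found exactly when the $\rho_v$-th distinct cell of $X_k$ appears after its parent was found, and that cell is its label. The labels found so far then determine the next answer.

There are as many vectors in $\prod_v\{1,\ldots,n_k\}$ as there are labellings. So more than half of these vectors arise from successful labellings.

For any such vector $\rho$, successful or not, descend each tree from its root, always moving to the first child of largest rank. Let $Z(\rho)$ be the sum of the ranks met in all the trees. For a successful labelling, these ranks count disjoint sets of steps, so $Z(\rho)\le N'$. Therefore

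$$\Pr\big(Z(\rho)\le N'\big)>1/2\quad\text{for uniformly random }\rho.\tag{10}$$

*Step 4: the ranks are large.* For uniform $\rho$, the variable $Z$ is a sum of independent terms. Tree $k$ contributes $k$ terms, each the maximum of $g$ independent uniform elements of $\{1,\ldots,n_k\}$.

Each term stochastically dominates $n_kY$, where $Y$ is the maximum of $g$ independent uniform variables on $[0,1]$. We have $\mathbb EY=g/(g+1)$ and $\operatorname{var}Y\le1/(g+1)^2$. Thus $Z$ dominates a variable with mean $\frac g{g+1}K''$ and variance at most

$$\frac{\sum_kkn_k^2}{(g+1)^2}\le\frac{nK'}{(g+1)^2}.$$

By Cantelli's inequality, a variable lies at least one standard deviation below its mean with probability at most $1/2$. So (10) gives

$$N'\ge\frac g{g+1}K''-\frac{\sqrt{nK'}}{g+1}.$$

The theorem follows from (8) and (9). ∎

In Model V, the hard MDPs have exponentially many actions, although a backup only requires averaging the $m$ largest entries of a vector. The bounds cannot hold for every action set in this model, since $M$ steps reveal a single-action MDP completely. In Model Q they hold for every action set.

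## V. Results and Examples

We now compare the bounds, first for a fixed discount factor and then for long horizons.

**Corollary 1.** Fix $\alpha$ and $\epsilon$, and let the profile take values in a fixed finite set. As $M\to\infty$, both $N_{\rm det}$ and $N_{\rm rand}$ equal $K(\epsilon)-o(n)$. In particular, if all self-loop probabilities are equal, then $N_{\rm det}/n$ and $N_{\rm rand}/n$ tend to $k^*$.

*Proof.* Each $k_x(\cdot)$ is constant on a right neighborhood of $\epsilon$. Thus $K'=K(\epsilon)$ for all small $\delta$. Apply Theorems 1 and 4, and let $M\to\infty$, then $g\to\infty$, and then $\delta\to0$. ∎

So, among guarantees that depend only on $\alpha$, $\epsilon$ and $w^*$, the one given by the contraction factor of [1], [2] cannot be improved by even one sweep.

**Corollary 2.** Fix $\epsilon$, and consider any sequence of problems with $H/\bar w\to\infty$ and $M\ge H^{11}$. Put $N_0=n(H/\bar w)\ln(1/\epsilon)$. Then the following hold.

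| Profile | Further condition | Complexity |
|---|---|---|
| Arbitrary | None | $N_{\rm det}=(1+o(1))N_0$ |
| Arbitrary | None | $N_{\rm rand}\ge(\frac12-o(1))N_0$ |
| All $p_x$ equal | $\ln M=o(H/w^*)$ | $N_{\rm rand}=(\frac12+o(1))N_0$ |
| Arbitrary | $H/w^*=o(\ln M)$ | $N_{\rm rand}=(1+o(1))N_0$ |

*Proof.* Theorem 1 and (4) give $N_{\rm rand}\le N_{\rm det}\le(1+o(1))N_0$. For fixed $\delta$, we have $M_0=O(H^{10})$, $n=o(N_0)$ and $K'/N_0\to\ln(1/\epsilon')/\ln(1/\epsilon)$. The first two rows follow from Theorem 3 and from Theorem 4 with $g=1$, on letting $\delta\to0$.

In the third row, (3) gives $nk^*\sim N_0$ and $\ln(MH/\epsilon)=o(k^*)$. The failure probability in Theorem 2 then tends to zero for each fixed $\beta$, and we let $\beta\to0$.

In the last row, for fixed $g$ and $\delta$ we eventually have $M_0\le M^{21/22}$ and $g^{2\kappa}\le M^{1/22}$. Apply Theorem 4, and let $g\to\infty$ and $\delta\to0$. ∎

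**Example 1 (the gain over $w^*$ is unbounded).** Let $n\ge H$. Give one cell self-loop probability 0 and all other cells self-loop probability $1-H^{-1/2}$. Then $w^*=1$, and the contraction factor of [1] gives about $nH\ln(1/\epsilon)$ steps. Here $\bar w\sim\sqrt H$, so Algorithm 1 takes about $n\sqrt H\ln(1/\epsilon)$ steps. For $M\ge H^{11}$, Corollary 2 shows that this is asymptotically optimal among deterministic algorithms.

**Example 2 (why the reshuffling is rare).** Suppose a fresh order is drawn for every sweep. On a long directed path, the backward expansion of (5) covers at least $j$ states within a sweep with probability $1/j!$. It thus covers only $\sum_{j\ge1}1/j!\approx1.72$ states per sweep on average. Suppose instead that one random order is kept forever. On a directed 3-cycle, with probability $1/2$ the expansion covers only $3/2$ states per sweep. Lemma 2 shows that rare reshuffling covers almost 2 states per sweep, or more, along every long trajectory with high probability.

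## VI. Conclusions and Future Work

We determined how much self-loops can accelerate the solution of a large discounted MDP by single-state backups or SOR Q-updates. The best deterministic speed-up is the harmonic mean of the local relaxation parameters, whereas [1] uses their minimum. For long horizons, randomization improves on this by at most a factor of two. With equal self-loop probabilities, the change from a factor of two to no gain occurs when $\ln M$ is of the order of the shortened horizon $H/w^*$.

Three questions remain. For unequal self-loop probabilities and polynomially many states, our bounds leave the randomized constant between $1/2$ and $1$. The threshold $M_0$ has not been optimized, and the lower bounds say nothing about small MDPs. Finally, it is open whether the update frequencies of Algorithm 1 also benefit SOR Q-learning with sampled transitions.

## References

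[1] C. Kamanchi, R. B. Diddigi and S. Bhatnagar, "Successive over-relaxation Q-learning," *IEEE Control Systems Letters*, vol. 4, no. 1, 2020. arXiv:1903.03812.

[2] D. Reetz, "Solution of a Markovian decision problem by successive overrelaxation," *Zeitschrift für Operations Research*, vol. 17, 1973.

[3] I. John, C. Kamanchi and S. Bhatnagar, "Generalized speedy Q-learning," arXiv:1911.00397.

[4] Shreyas S. R., "Double successive over-relaxation Q-learning with an extension to deep reinforcement learning," arXiv:2409.06356.

[5] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," arXiv:1905.09963.

[6] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," *NeurIPS*, 2023. arXiv:2305.16569.

[7] I. F. Shihab, "Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming," arXiv:2604.18615.

[8] D. Eppstein, "Lower bounds for non-adaptive shortest path relaxation," *WADS*, 2023.

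[9] J. Hu and L. Kozma, "Non-adaptive Bellman–Ford: Yen's improvement is optimal," preprint, 2024.

[10] S. Atalig, A. Hickerson, A. Srivastav, T. Zheng and M. Chrobak, "Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths," arXiv:2411.06546.

[11] M. J. Bannister and D. Eppstein, "Randomized speedup of the Bellman–Ford algorithm," *ANALCO*, 2012.

[12] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Transactions of the American Mathematical Society*, vol. 76, 1954.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," *Numerical Algorithms*, vol. 92, 2023.

[15] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

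[16] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[17] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.
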